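# Failure of lower semi-continuity of the Pareto solution map on an open set of quasiconvex semi-infinite vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every continuous quasiconvex semi-infinite vector optimization problem can be approximated by problems at which the efficient (Pareto) solution map is lower semi-continuous under functional perturbations. The answer is negative. For every number $n\ge3$ of variables we construct a polyhedral ordering cone and a nonempty open set of problems at none of which this map is lower semi-continuous. All these problems have compact feasible sets and satisfy the strong Slater condition. In contrast, lower semi-continuity is generic if the cone has a half-line factor or its dual has no two-dimensional face.

*Keywords:* Quasiconvex semi-infinite vector optimization; Efficient solution map; Lower semi-continuity; Functional perturbations; Generic stability

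## 1. Introduction

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $y\preceq_K y'$ when $y'-y\in K$. A map $f:\mathbb R^n\to\mathbb R^m$ is *$K$-quasiconvex* if every set $\{x\mid f(x)\preceq_K y\}$ is convex. The continuous maps with this property form the set $QC_K$. For a nonempty index set $T$, consider the problem

$$\min\nolimits_K f(x)\quad\text{s.t. } g(x,t)\le0\quad\forall t\in T,$$

where $f\in QC_K$ and each $g(\cdot,t)$ is continuous and quasiconvex. The pairs $p=(f,g)$ form the parameter space $P$, and $C(p)$ denotes the feasible set. A feasible point $x'$ *dominates* $x$ if $f(x')\preceq_K f(x)$ and $f(x')\ne f(x)$. The feasible points that are not dominated form the set $\mathcal S(p)$ of *efficient* (or Pareto) *solutions*.

Semi-continuity of $\mathcal S$ was studied for linear data by Todorov [12], for compact constraints by Chuong, Huy and Yao [5], and for convex data by Fan, Cheng and Wang [6]. For the space $P$, Chuong [4, Theorem 3.1] proved that $\mathcal S$ is lower semi-continuous (lsc) at $p$ under two conditions:

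(i) $C$ is lsc at $p$;

(ii) for each $\bar x\in\mathcal S(p)$, no other point $x\in C(p)$ satisfies $f(x)\preceq_K f(\bar x)$.

In [4], condition (ii) is written equivalently as uniqueness of the minimizer of a scalarized problem.

A second line of work shows that stable problems are abundant. Using Fort's theorem [8], Yu [14] proved generic stability of weakly efficient solutions for continuous objectives on compact sets. Xiang and Zhou [13] studied stable efficient solutions in that setting. Density of stable convex semi-infinite problems is the subject of [7], and generic well-posedness is treated in [11].

If $f$ is $K$-convex, adding $\varepsilon\|x\|^2e$ with $e\in\operatorname{int}K$ produces (ii). This addition can destroy $K$-quasiconvexity. Fort's theorem does not apply to $\mathcal S$ directly either, since its graph need not be closed. This leads to a question about the conclusion of Chuong's theorem: *are the parameters at which $\mathcal S$ is lsc dense in $P$?*

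We show that they need not be. For every $n\ge3$ there is a polyhedral cone for which $\mathcal S$ is lsc at no point of some nonempty open set of solvable problems. For this cone, no sufficient condition for lower semi-continuity can hold densely. To our knowledge, no such example was known.

In the construction, most components of the objective serve to hold a few others in place. One function stays flexible, and its set of minimizers always reaches a certain hyperplane. If the set stops there, enlarging it destroys a Pareto solution. If it goes further, shrinking it destroys another.

Section 2 develops the tools, chiefly a way to make local linear relations between components survive all small perturbations. Section 3 proves the main theorem and then gives two classes of cones for which the phenomenon cannot occur.

## 2. Preliminaries and auxiliary results

As in [4], $(f^k,g^k)\to(f,g)$ means that for each compact $Q\subset\mathbb R^n$ we have $f^k\to f$ uniformly on $Q$ and $g^k\to g$ uniformly on $Q\times T$. This topology comes from a complete metric. The map $\mathcal S$ is *lsc* at $p\in\operatorname{dom}\mathcal S$ if every open set meeting $\mathcal S(p)$ meets $\mathcal S(p')$ for all $p'$ close to $p$. The *strong Slater condition* requires $\sup_t g(\hat x,t)<0$ for some $\hat x$.

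In this section $n\ge3$. Open and closed balls are written $B(z,r)$ and $\bar B(z,r)$, and $t_+:=\max\{t,0\}$. "Near $E$" means on a neighborhood of $E$.

A function $\lambda$ is *quasilinear* if $\lambda$ and $-\lambda$ are quasiconvex. If $\lambda$ is continuous and quasilinear on an open ball, the separation theorem shows that each nonempty proper set $\{\lambda>t\}$ is the trace of an open half-space.

A function is *d.c.* if it is a difference of two convex functions on $\mathbb R^n$. By Hartman [9], locally d.c. functions are d.c. The class contains the smooth functions and is closed under linear combinations, products, and finite maxima and minima.

**Lemma 2.1.** *Let $U$ be a closed ball. All functions below are assumed continuous.*

(a) *Let $\varphi$ be quasiconvex on $U$, let $\psi$ be quasiconvex on $\mathbb R^n$, and let $\varphi\le\psi$ on $\partial U$. Then the function equal to $\max\{\varphi,\psi\}$ on $U$ and to $\psi$ elsewhere is quasiconvex.*

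(b) *Let $\varphi$ be quasiconvex on $\mathbb R^n$. Let $\rho$ be affine, negative on a compact set $E$ and positive at $z$, and let $L>\max_E\varphi$. For large $M$, the quasiconvex function $\min\{L,\max\{\varphi,M\rho\}\}$ equals $\varphi$ near $E$ and $L$ near $z$.*

(c) *Let $\varphi$ be quasiconvex and $\lambda$ quasilinear on $U$, with $\varphi=\lambda$ near $\partial U$. Then $\max\{\varphi,\min_U\lambda\}=\lambda$ on $U$.*

**Proof.** (a) Suppose the new function is at most $t$ at both ends of a segment. Then $\psi\le t$ on the segment. Each end of its intersection with $U$ is an original end or lies in $\partial U$. Hence $\varphi\le t$ on that intersection.

(b) This is immediate.

(c) Let $x\in\operatorname{int}U$. The set $\{\lambda\le\lambda(x)\}$ contains a chord of $U$ through $x$, so $\varphi(x)\le\lambda(x)$. Suppose that $\max\{\varphi(x),\min_U\lambda\}<t<\lambda(x)$. Choose $y\in\operatorname{int}U$ close to $\partial U$ on the hyperplane bounding $\{\lambda>t\}$. Then $\varphi\le t$ on $[y,x]$. But $\varphi=\lambda>t$ at the points of $(y,x]$ close to $y$, a contradiction. $\square$

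The next lemma is a local form of the fundamental theorem of projective geometry with finitely many directions. For results of this kind see Prenowitz [10] and Artstein-Avidan and Slomka [1]. We prove the version that we need.

**Lemma 2.2.** *Let $a_1,a_2,a_3$ be continuous on $B:=B(0,10)$, with $|a_i(x)-x_i|<1/10$. Suppose that all $a_i$ and $a_i+a_j$ are quasilinear on $B$. Then there are linearly independent affine functions $\ell_1,\ell_2,\ell_3,\mu$ such that $\ell_i=a_i\mu$ on $B(0,1/2)$.*

**Proof.** *Level sets are hyperplane sections.* Fix $i\ne j$. Let $\lambda_1,\lambda_2,\lambda_3$ be $a_i,a_j,-a_i-a_j$ in any order, and let $\lambda_k^0$ be the corresponding linear forms. Let $|t|\le2$. The convex set $Z:=\{\lambda_1=t\}$ meets both segments $\{\lambda_2^0=\pm1,\ |\lambda_1^0|\le3\}$ of the $(x_i,x_j)$-plane. So $\lambda_2$ takes both signs on $Z$.

Suppose $Z$ has interior points. Then the half-spaces $\{\lambda_2>0\}$ and $\{\lambda_3<-t\}$ have the same nonempty proper trace on $\operatorname{int}Z$, and therefore coincide. This fails at the point of that plane with $(\lambda_1^0,\lambda_2^0)=(t-2,1)$. Thus $Z$ lies in a hyperplane. Since $Z$ separates $B$, it is the whole hyperplane section.

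Let $\ell_i(t)$ and $\ell_{ij}(t)$ be affine functions whose zero sets in $B$ are $\{a_i=t\}$ and $\{a_i+a_j=t\}$. By Brouwer's theorem on $[-2,2]^3\times\{0\}$, the map $(a_1,a_2,a_3)$ takes every value in $[-1,1]^3$. Consequently, for parameters in $[-1,1]$:

- $\ell_1(t_1),\ell_2(t_2),\ell_3(t_3)$ are linearly independent and have a common zero in $B$;
- $\ell_{ij}(s+t)$ is a combination of $\ell_i(s)$ and $\ell_j(t)$ with both coefficients nonzero.

*The hyperplanes form pencils.* Fix $h=2^{-k}$ and put $E_i(s):=\operatorname{span}\{\ell_i(s),\ell_i(s+h)\}$ for $s\in[-1,1-h]$. Write $\ell_{ij}(s+t+h)$ in terms of $\ell_i(s+h),\ell_j(t)$, and also in terms of $\ell_i(s),\ell_j(t+h)$. Subtracting gives an element of $E_i(s)\cap E_j(t)$ whose coefficients in both spanning pairs are nonzero.

The planes $E_1(t_1),E_2(t_2),E_3(t_3)$ span a space of dimension at least four, because $\ell_1(t_1+h)$ does not vanish at the common zero above. Hence their pairwise intersections are one and the same line $\mathbb R\mu$. Any two of the planes determine this line, so it does not depend on $t_1,t_2,t_3$. Moreover,

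$$E_i(s)=\operatorname{span}\{\mu,\ell_i(s)\}=\operatorname{span}\{\mu,\ell_i(s+h)\}.$$

For $s\in h\mathbb Z$, these planes therefore all equal $\operatorname{span}\{\ell_i(0),\ell_i(1)\}$. In particular, $\mathbb R\mu$ does not depend on $h$.

Put $\ell_i:=\ell_i(0)$. Then $\ell_1,\ell_2,\ell_3,\mu$ are independent. For dyadic $t\in[-1,1]$, the function $\ell_i(t)$ is proportional to $\ell_i-\theta_i(t)\mu$, where $\theta_i$ is injective and $\theta_i(0)=0$.

*The parametrization is linear.* Write $\ell_{ij}(\sigma)=\alpha\ell_i+\beta\ell_j-\gamma\mu$, where $\alpha\beta\neq0$. Then $\alpha\theta_i(s)+\beta\theta_j(t)=\gamma$ for all dyadic $s,t\in[-1,1]$ with $s+t=\sigma$. Apply this to $(s,t)$ and $(s\pm h,t\mp h)$, with $s,t\in h\mathbb Z\cap(-1,1)$. The ratios

$$r_i(s):=\frac{\theta_i(s+h)-\theta_i(s)}{\theta_i(s)-\theta_i(s-h)}$$

then satisfy $r_i(s)r_j(t)=1$ for all $i\ne j$. As there are three indices, $r_i^2=1$. Injectivity excludes the value $-1$. So $\theta_i$ is linear, and after rescaling $\ell_i$ we have $\theta_i(t)=t$.

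Thus $\ell_i=a_i\mu$ wherever $a_i$ takes a dyadic value in $[-1,1]$. Such points are dense in $B(0,1/2)$, since $a_i$ is constant on no open subset of that ball. $\square$

We shall build the cone and the objective together.

**Definition 2.3.** A *system* $(V,F)$ consists of a subspace $V\subset\mathbb R^N$, $N\ge2$, and a map $F:\mathbb R^n\to V$ with quasiconvex d.c. components. We require that for each $i$ there be $y^i\in V$ with $y^i_i=0$ and $y^i_j>0$ for $j\ne i$.

The cone $K_V:=V\cap\mathbb R^N_+$ is polyhedral, pointed, and has nonempty interior in $V$. *A map $f:\mathbb R^n\to V$ is $K_V$-quasiconvex if and only if all its components are quasiconvex.* Sufficiency is clear. For necessity, let $f_i(x')\le f_i(x)$. For large $L$, both $f(x)$ and $f(x')$ lie in $f(x)+Ly^i-K_V$. Hence $f_i\le f_i(x)$ on $[x,x']$.

A statement about $f$ holds *persistently* if it holds for all continuous $K_V$-quasiconvex $f$ in some neighborhood of $F$. In such statements, neighborhoods in $\mathbb R^n$ are independent of $f$, while constants may depend on $f$. For a linear form $R$ we write $Rf:=R\circ f$. We call $R$ *locked at $z$* if $Rf$ is persistently constant near $z$.

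The following observation will be used repeatedly:

> **(M)** If $F_i(z+\tau)<F_i(z)$, then persistently $f_i$ is nonincreasing near $z$ in every direction close to $\tau$.

Indeed, $f_i(x+\tau')<f_i(x)$ holds persistently for $(x,\tau')$ near $(z,\tau)$, and $f_i$ is quasiconvex.

An *extension* of $(V,F)$ is a system $(V',F')$ with additional coordinates and two properties:

- deleting the new coordinates maps $V'$ into $V$ and $F'$ to $F$;
- every $y\in V$ has a lift in $V'$ whose new coordinates are positive.

Persistent statements remain persistent in extensions. The simplest extension adjoins a *free* component, with $V'=V\times\mathbb R$.

An extension is *neutral* if, persistently and near $0$, each new component is constant or differs from an old one by a constant. Neutral extensions can be composed. Finitely many neutral extensions of one system can also be merged, by taking all their new coordinates, each group subject to its own relations.

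**Lemma 2.4.** *Let $U=\bar B(z,r)$ and $0<r_0<r$. There is a d.c. function $b$ with the following property. If $\beta$ is d.c. and $\beta-b$ is constant on $U$, then there are quasiconvex d.c. functions $u_k,v_k$, $k=0,\dots,n$, called a block for $\beta$ at $z$, such that:*

(a) *$u_k-v_k=\beta$, and all $u_k,v_k$ are constant on $B(z,r_0)$;*

(b) *if these functions are components of a system whose subspace makes the $n+1$ corresponding coordinate differences equal, then each of these coordinates is locked at $z$.*

*If $U\cup\operatorname{supp}\beta$ is compact and some affine function is negative on it and positive at $0$, then the block can also be chosen constant near $0$.*

**Proof.** Let the unit vectors $d_0,\dots,d_n$ be the vertices of a regular simplex centered at $0$. Choose $\alpha\in(r_0,r)$ so that the $2n+2$ caps $\{x\in U\mid\pm\langle d_k,x-z\rangle\ge\alpha\}$ are pairwise disjoint. Put

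$$c_k^\pm:=(\pm\langle d_k,x-z\rangle-\alpha)_+,\qquad b:=\sum_k(c_k^+-c_k^-),$$

$$\hat u_k:=\sum_{j\ne k}c_j^+-c_k^-,\qquad \hat v_k:=\sum_{j\ne k}c_j^--c_k^+ .$$

Then $\hat u_k-\hat v_k=b$. Both functions are quasiconvex on $U$. Indeed, their sublevel sets at nonnegative levels are those of the convex sums, and at negative levels they are caps.

Write $\beta=\beta_1-\beta_2$ with $\beta_1,\beta_2$ convex. Fix $\alpha<r_1<r_2<r$ and put $\psi:=\beta_2+M(\|x-z\|-r_2)$. For large $M$ we have $\psi<\hat v_k$ on $\bar B(z,r_1)$ and $\psi>\hat v_k$ near $\partial U$. Let $v_k$ equal $\max\{\hat v_k,\psi\}$ on $U$ and $\psi$ elsewhere, and let $u_k:=v_k+\beta$. Both $\psi$ and $\psi+\beta$ are convex, so Lemma 2.1(a) applies to $v_k$ and to $u_k$. This gives (a).

For (b), note that $v_k(z+r_1d_k)<v_k(z)$ and $u_k(z-r_1d_k)<u_k(z)$. By (M), near $z$ and in directions close to $d_k$, the perturbed $v_k$ is nonincreasing and the perturbed $u_k$ is nondecreasing. Their difference does not depend on $k$, so it is nondecreasing along every $d_k$. The $d_k$ positively span $\mathbb R^n$, so the difference is constant near $z$. Each of the two functions is then constant along an open set of directions, and hence constant near $z$.

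For the last assertion, apply Lemma 2.1(b) to all $u_k,v_k$ with $E=U\cup\operatorname{supp}\beta$ and the same $L,M,\rho$. Nothing changes on $E$, and outside $E$ the equality $u_k=v_k$ is preserved. $\square$

The next result is our main tool.

**Proposition 2.5.** *Let $(V,F)$ be a system and $R$ a linear form such that $RF$ is constant near $z$. Then $R$ is locked at $z$ in some neutral extension.*

**Proof.** Suppose first that $RF=\sum_{j=1}^q\pm\beta_j$, where $q\ge2$ and each $\beta_j$ has a block at $z$. Adjoin all these blocks. Impose that the coordinate differences within each block be equal, and that the signed sum of the $q$ common differences be $R$.

This is an extension. Given $y\in V$, we may prescribe the common difference of any one block, because $q\ge2$, and then choose all $v$-coordinates at will. So we can make all new coordinates positive, or make any one of them zero and the others positive. By Lemma 2.4(b), $R$ and all new coordinates are locked at $z$.

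*Case 1: $z=0$.* Use $RF=(RF+b)-b$ with a small ball $U$. The extension is neutral because its new coordinates are locked at $0$.

*Case 2: $z\ne0$, and $RF$ is also constant near $0$.* It suffices to find a decomposition whose blocks are constant near $0$. Their coordinates can then be locked at $0$ by Case 1.

Let $\varphi:=RF-RF(0)$ vanish on $B(0,2\eta)$. Take a smooth $\chi$ that equals $1$ on $\bar B(z,\|z\|+\eta)$ and is supported in $B(z,\|z\|+2\eta)$. The function $\varphi_0:=RF-\chi\varphi$ is constant on the first of these balls. Write $\varphi_0=(\varphi_0+b)-b$, using that ball and $r_0>\|z\|$. The resulting blocks are constant near $0$.

The support of $\chi\varphi$ is compact and misses the ray $\{-tz\mid t\ge0\}$. So it is covered by finitely many open half-spaces that contain $z$ and whose closures omit $0$. A smooth partition of unity, chosen constant near $z$, gives $\chi\varphi=\sum_{j\ge1}\varphi_j$. Each $\varphi_j$ is d.c., constant near $z$, and compactly supported in one of these half-spaces.

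Take a small ball $U$ about $z$ in that half-space. Multiply the corresponding $b$ by a smooth cut-off, equal to $1$ on $U$ and compactly supported in the half-space, to obtain $\tilde b$. Then $\varphi_j=(\varphi_j+\tilde b)-\tilde b$, and the last assertion of Lemma 2.4 applies to both terms.

*Case 3: $z\ne0$ in general.* Write $R(y)=\sum c_iy_i$, and choose $\tau$ not parallel to $z$. By Lemma 2.1(b) with $E=\{0,z\pm\tau\}$, there are quasiconvex d.c. functions $F_i^\pm$ that equal $F_i$ near $0$, are constant near $z$, and satisfy $F_i^\pm(z\pm\tau)<F_i^\pm(z)$. Adjoin them as free components, with coordinates $y_i^\pm$.

Lock each $y_i^\pm-y_i$ at $0$ by Case 1; this makes the extension neutral. Then lock each $y_i^+-y_i^-$, and also $R-\sum c_iy_i^+$, at $z$ by Case 2.

By (M), near $z$ and in directions close to $\tau$, the component $f_i^+$ is nonincreasing and $f_i^-$ is nondecreasing. They differ by a constant, so both are constant near $z$. Hence $R$ is locked at $z$. $\square$

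**Corollary 2.6.** *Let $\varphi$ be quasiconvex and d.c., and let $U$ be a closed ball with $0\notin U$. Each of the following can be achieved by a neutral extension.*

(a) *If $RF$ is constant near a compact connected set $E$, then $Rf$ is persistently constant near $E$.*

(b) *Some component of $F$ equals $\varphi$ near $U$. If $\varphi$ is constant near $0$, the component can be $\varphi$ itself.*

(c) *If $RF=\varphi$ near $U$, then $Rf$ is persistently quasiconvex on $U$.*

**Proof.** For (a), apply Proposition 2.5 at each point of $E$, take a finite subcover, and merge the extensions. For (b), make $\varphi$ constant near $0$ by Lemma 2.1(b) if necessary, adjoin it freely, and lock it at $0$. For (c), apply (a) on $U$ to the difference between $R$ and the coordinate supplied by (b). $\square$

## 3. Failure of lower semi-continuity of the Pareto solution map

**Theorem 3.1.** *Let $n\ge3$. There exist $m$ and a pointed polyhedral cone $K\subset\mathbb R^m$ with nonempty interior such that, for every nonempty index set $T$, the space $P$ contains a nonempty open set $\mathcal O$ with the following properties. For every $p=(f,g)\in\mathcal O$:*

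(a) *$C(p)$ is compact and satisfies the strong Slater condition;*

(b) *there are $\bar x\in\mathcal S(p)$, a neighborhood $W$ of $\bar x$, and maps $f^k\to f$ in $QC_K$ such that $\mathcal S(f^k,g)\cap W=\emptyset$ for all $k$.*

*In particular, $\mathcal S$ is lsc at no point of $\mathcal O$.*

**Proof.** Put $U:=\bar B(0,10)$, $\Sigma:=\partial U$ and

$$\lambda_1^0(x):=-x_1,\qquad\lambda_2^0(x):=x_1+1,\qquad\lambda_3^0(x):=x_1-x_2 .$$

Start from the system with $V=\mathbb R^5$ and components

$$F_k:=\min\{\lambda_k^0,0\}\quad(k=1,2,3),\qquad F_4:=x_2,\qquad F_5:=-x_2 .$$

Steps 1 and 2 pass to neutral extensions, using Corollary 2.6. They show that these five components keep their form on $U$, up to a projective change of variables.

**Step 1. Projective coordinates.** Adjoin the convex functions $(2\|x\|-2)_+$ and $(x_i+2\|x\|-2)_+$, $i=1,2,3$, which vanish near $0$. Their differences give linear forms $A_i$ with $A_iF=x_i$ for $\|x\|\ge2$. Write $a_i:=A_if$ and $a:=(a_1,a_2,a_3)$.

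Cover $\Sigma$ by finitely many balls $B(z,1/20)$ with $z\in\Sigma$. Their union $\Omega$ is connected. Arrange that all $\pm a_i$ and $\pm(a_i+a_j)$ are persistently quasiconvex on each $\bar B(z,1)$. By Lemma 2.2, translated and rescaled, on each ball of the cover we have $\ell_i=a_i\mu$ with independent affine functions $\ell_1,\ell_2,\ell_3,\mu$.

Two such representations on overlapping balls satisfy the polynomial identity $\ell_1\mu'=\ell_1'\mu$. Unique factorization, after homogenizing, shows that $\mu'$ is proportional to $\mu$. So a single quadruple serves on all of $\Omega$.

The function $\mu$ has no zero in $\Omega$. Otherwise $\ell_1$ would vanish on a relatively open part of $\{\mu=0\}$, contrary to independence. We may thus assume $\mu>0$ on $\Sigma$, and hence on $U$. Define

$$X_i:=\ell_i/\mu\quad\text{on }U\cup\Omega,\qquad X:=(X_1,X_2,X_3).$$

Every affine function of $X$ is quasilinear on $U$. The map $X$ is open, because the quadruple extends to a basis of the affine functions. Every point of $U$ lies on a chord along which $X_i$ is constant. Therefore $\max_U|X_i-x_i|=\max_\Sigma|a_i-x_i|$, which tends to $0$ as $f\to F$.

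**Step 2. The form of the five components.** Fix $k\le3$ and a point $z\in\Sigma$ with $\lambda_k^0(z)=0$. The quasiconvex d.c. function

$$\zeta:=\max\bigl\{-\lambda_k^0,\ \min\{0,\,2\|x-z\|-1\}\bigr\}$$

equals $-F_k$ for $\|x-z\|\ge1/2$, and equals $-\lambda_k^0$ on $B(z,1/4)$. Adjoin a component equal to $\zeta$ near $\bar B(z,1)$, and denote the corresponding component of $f$ by $\tilde\zeta$. Arrange that, persistently:

- $-f_k$ is quasiconvex on $\bar B(z,1)$;
- $\tilde\zeta+f_k$ is constant near $\partial B(z,1)$;
- $\tilde\zeta+\lambda_k^0(a)$ is constant on $\bar B(z,1/5)$.

Apply Lemma 2.1(c) to $\tilde\zeta$ plus a constant and the quasilinear function $-f_k$. It gives constants $\alpha_z,\beta_z$ such that

$$f_k=\min\{\lambda_k^0(a)+\alpha_z,\ \beta_z\}\quad\text{on }B(z,1/5).$$

Do this for finitely many $z$ whose balls $B(z,1/5)$ cover $\Sigma\cap\{\lambda_k^0=0\}$. For small $\kappa>0$, these balls cover $\Sigma\cap\{|\lambda_k^0|\le\kappa\}$, and each meets both caps $\Sigma^\pm:=\Sigma\cap\{\pm\lambda_k^0\ge\kappa\}$. Arrange that, persistently, $f_k=\beta$ near $\Sigma^+$ and $f_k=\lambda_k^0(a)+\alpha$ near $\Sigma^-$, for some constants $\alpha,\beta$.

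Since $\lambda_k^0(a)$ is constant on no open subset of $\Omega$, we get $\alpha_z=\alpha$ and $\beta_z=\beta$ for every $z$. Also $\alpha,\beta\to0$ as $f\to F$. Thus, persistently,

$$f_k=\min\{\lambda_k^0(X)+\alpha,\ \beta\}\quad\text{near }\Sigma .$$

The right-hand side is quasilinear on $U$ and attains its minimum only on a nowhere dense set. By Lemma 2.1(c) and continuity, the equality holds throughout $U$.

Finally, make $f_4-a_2$ and $f_5+a_2$ persistently constant near $\Sigma$, and apply Lemma 2.1(c) in the same way. We conclude that persistently on $U$, up to additive constants,

$$f_k=w_k:=\min\{\lambda_k,0\}\quad(k=1,2,3),\qquad f_4=X_2,\qquad f_5=-X_2. \tag{3.1}$$

Here $\lambda_k$ is $\lambda_k^0(X)$ plus a constant, and $\lambda_k\to\lambda_k^0$ uniformly on $U$ as $f\to F$.

**Step 3. The cone and the open set.** Let $N$ be the number of components obtained so far. Put

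$$\omega:=-F_1-F_2,\qquad s^0:=\max\{\omega/2,\ \omega+\|x\|-7\}.$$

Then $s^0\ge0$ everywhere, $s^0=\omega/2$ on $\bar B(0,4)$, and $s^0\ge3$ on $\Sigma$. Adjoin the components $F_{N+k}:=s^0+F_k$, $k=1,2$, subject only to the relation

$$y_{N+1}-y_1=y_{N+2}-y_2 .$$

Each new component is the maximum of a monotone function of $x_1$ and a convex function. For example,

$$F_{N+1}=\max\{(F_1-F_2)/2,\ -F_2+\|x\|-7\}.$$

Every positive vector of $\mathbb R^5$ has a positive lift, so $y_1-y_2$ takes both signs on positive vectors. It follows that we have an extension, again denoted by $(V,F)$. Identify $V$ with $\mathbb R^m$ and set $K:=K_V$.

For $f$ close to $F$, put

$$s:=f_{N+1}-f_1=f_{N+2}-f_2 .$$

By (3.1), the functions $s+w_1$ and $s+w_2$ are quasiconvex on $U$.

Let $\nu(x):=\max\{|x_1|,|x_2|/3,\dots,|x_n|/3\}$. Choose $\delta>0$ so small that $\{\nu\le1.1\delta\}$ lies in $B(0,1/2)$ and in the neighborhood of $0$ provided by neutrality in Steps 1 and 2. Put $g^0(x,t):=\nu(x)-\delta$.

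Let $\mathcal O$ be an open neighborhood of $(F,g^0)$ on which all the persistent statements above hold. Shrink it so that, for $p=(f,g)\in\mathcal O$:

- $|X_i-x_i|$, $|\lambda_k-\lambda_k^0|$ and $|s-s^0|$ are less than $\delta/100$ on $U$;
- $|g-g^0|<\delta/100$ on $U\times T$.

Fix $p\in\mathcal O$. The closed convex set $C(p)$ contains $0$ and misses $\{\nu=1.1\delta\}$. Hence

$$\{\nu\le0.9\delta\}\subset C(p)\subset\{\nu\le1.1\delta\},$$

and (a) holds with $\hat x=0$.

On $C(p)$ we have $w_2=0$. By neutrality and (3.1), for $x,x'\in C(p)$,

$$f(x')\preceq_Kf(x)\iff
\begin{cases}X_2(x')=X_2(x),& s(x')\le s(x),\\ w_1(x')\le w_1(x),& w_3(x')\le w_3(x).\end{cases}\tag{3.2}$$

Moreover, $f(x')=f(x)$ exactly when all four functions agree at the two points.

**Step 4. The minimizers of $s$.** Let $H:=\{x\in U\mid\lambda_1\ge0,\ \lambda_2\ge0\}$. This convex set is close to the slab $-1\le x_1\le0$, and $w_1=w_2=0$ on it. We claim that there is a constant $c$, with $|c|<0.01$, such that

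$$s=c\ \text{ on }H\cap B(0,2),\qquad s\ge c\ \text{ on }U. \tag{3.3}$$

Let $x\in H\cap B(0,2)$, and let $\tau$ be a unit vector close to $e_1$. The formula for $s^0$ on $\bar B(0,4)$ gives

$$(s+w_1)(x+2\tau)<-0.4,\qquad(s+w_2)(x-2\tau)<-0.4,\qquad s(x)>-0.01 .$$

By quasiconvexity, $s$ is both nonincreasing and nondecreasing in direction $\tau$ on $H\cap B(0,2)$. This holds for an open set of directions, which proves the first assertion.

For the second, put $x^1:=e_1$ and $x^2:=-2e_1$, so that $(s+w_k)(x^k)<-0.4$. Note that $\lambda_1+\lambda_2$ is a positive constant. Suppose $s(x)<c$ for some $x\in U$. If $\lambda_1(x)<0$, then $w_2(x)=0$, so $s+w_2<c$ on the segment $[x,x^2]$, which meets $H$. The case $\lambda_2(x)<0$ is symmetric. Thus for some $\gamma\in(0,1/4)$ the compact set

$$D:=\{x\in H\mid s(x)\le c-\gamma\}$$

is nonempty.

Take $x\in D$ nearest to the $x_1$-axis. By the first assertion, $x$ is not on the axis. Choose $k\in\{1,2\}$ with $\lambda_k(x)>0$. Points of $[x,x^k]$ close to $x$ lie in $H$, and by quasiconvexity of $s+w_k$ they lie in $D$. They are nearer to the axis, a contradiction. This proves (3.3).

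**Step 5. Destroying a Pareto solution.** Let $\sigma:U\to[0,1]$ be continuous, with $\sigma+w_1$ and $\sigma+w_2$ quasiconvex. Replace $s$ on $U$ by

$$\tilde s:=\max\{s,\ c+\sigma\},$$

that is, add $\tilde s-s$ to the last two components of $f$ on $U$. Since $s>c+\sigma$ on $\Sigma$, Lemma 2.1(a) shows that the resulting map $f^\sigma$ belongs to $QC_K$. By (3.3), each component changes by at most $\max\sigma$. The description (3.2) holds for $f^\sigma$ with $\tilde s$ in place of $s$.

One of the following two cases occurs.

*Case 1: $s>c$ at every point of $U$ where $\lambda_1<0$.* Put $\bar x:=(-\delta/2,-2\delta,0,\dots,0)$ and $W:=B(\bar x,\delta/10)$. Then $W\subset C(p)$, and on $W$ we have $w_1=w_3=0$ and $s=c$.

Let $x\in C(p)$ satisfy $f(x)\preceq_Kf(\bar x)$. By (3.2) and (3.3), $s(x)=c$, so $w_1(x)=0$. Also $X_2(x)=X_2(\bar x)$, which gives $x_2<-1.9\delta$ and hence $w_3(x)=0$. Thus $f(x)=f(\bar x)$, and $\bar x\in\mathcal S(p)$.

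Take $\sigma\equiv\varepsilon\in(0,1]$ and any $x\in W$. By the intermediate value theorem in the second coordinate, there is $x''$ with

$$x_1''=\delta/2,\qquad X_2(x'')=X_2(x),\qquad\nu(x'')\le0.9\delta .$$

Along the feasible segment $[x,x'']$, the function $X_2$ is constant and $\lambda_1$ changes sign. At the zero of $\lambda_1$ we have $s=c$. A point $x'$ slightly beyond that zero therefore satisfies

$$\tilde s(x')=c+\varepsilon=\tilde s(x),\qquad w_1(x')<0=w_1(x),\qquad w_3(x')\le0=w_3(x).$$

So $x'$ dominates $x$ for $f^\sigma$. Hence $\mathcal S(f^\sigma,g)\cap W=\emptyset$ for every $\varepsilon\in(0,1]$.

*Case 2: $s=c$ at some point of $U$ where $\lambda_1<0$.* The convex set $Z:=\{x\in U\mid s+w_2\le c\}$ contains that point and contains $H\cap B(0,2)$. So it has an interior point $x^*$ with $\lambda_1(x^*)<0$.

Choose $y=(y_1,2\delta,0,\dots,0)$ with $\lambda_1(y)=0$. Then $|y_1|<\delta/100$ and $y\in Z$. A point $\bar x\in(y,x^*]$ close enough to $y$ satisfies

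$$\bar x\in\operatorname{int}Z,\qquad\lambda_1(\bar x)<0,\qquad\lambda_3(\bar x)<0,\qquad\nu(\bar x)<0.9\delta .$$

By (3.3), $s=c$ near $\bar x$.

Let $x\in C(p)$ satisfy $f(x)\preceq_Kf(\bar x)$. Then $X_2(x)=X_2(\bar x)$ and $s(x)=c$. The inequality for $w_1$ gives $X_1(x)\ge X_1(\bar x)$, and the one for $w_3$ gives the reverse. Thus $f(x)=f(\bar x)$, and $\bar x\in\mathcal S(p)$.

Put $\gamma:=-\lambda_1(\bar x)/2>0$, choose $\eta>0$ with $\eta\max_U|X_3|<\gamma$, and set

$$\theta:=-\lambda_1-\gamma+\eta X_3,\qquad\sigma:=\varepsilon\theta_+,$$

where $\varepsilon\in(0,1]$ is small. Then $\theta(\bar x)>0$, and $\theta<-\lambda_1$ on $U$. It follows that

$$\sigma+w_1=\min\bigl\{0,\ \max\{\lambda_1,\ \lambda_1+\varepsilon\theta\}\bigr\},$$

which is quasiconvex. The sublevel set of $\sigma+w_2$ at level $t$ is $\{\varepsilon\theta\le t\}$ for $t\ge0$ and $\{\lambda_2\le t\}$ for $t<0$. So $\sigma+w_2$ is quasiconvex as well.

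Let $W\subset C(p)$ be an open neighborhood of $\bar x$ on which $s=c$ and $\theta>0$. It does not depend on $\varepsilon$, and $\tilde s=c+\varepsilon\theta$ on it. Since $X$ is open, every $x\in W$ admits $x'\in W$ with the same values of $X_1,X_2$ and a smaller value of $X_3$. By (3.2), $x'$ dominates $x$ for $f^\sigma$. Hence $\mathcal S(f^\sigma,g)\cap W=\emptyset$.

In both cases, letting $\varepsilon\to0$ proves (b). $\square$

**Corollary 3.2.** *For $n\ge3$ and the cone of Theorem 3.1, no condition that implies lower semi-continuity of $\mathcal S$ holds on a dense subset of $\operatorname{dom}\mathcal S$. This remains true if the constraint is fixed at $g^0$ and only the objective is perturbed.*

**Remark 3.3.** The order in Theorem 3.1 is the ordinary componentwise order on finitely many quasiconvex criteria. The only special feature is that the criteria must satisfy fixed linear identities before and after perturbation. The constraints are not the source of the instability: $T$ may be a singleton, and (b) leaves $g$ unchanged.

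We close by showing that the choice of the cone matters. Here $K^*$ denotes the dual cone.

**Proposition 3.4.** *Let $n\ge1$, and suppose that one of the following holds:*

(a) *$K=K_0\times\mathbb R_+$ for some cone $K_0\subset\mathbb R^{m-1}$;*

(b) *$K^*$ has no two-dimensional face.*

*Then the set of $p\in\operatorname{dom}\mathcal S$ at which $\mathcal S$ is not lsc is meager in $P$.*

Case (a) includes the nonnegative orthant. Case (b) includes the Lorentz cones with $m\ge3$ and the cones of positive semidefinite matrices.

**Proof.** Let $Q$ range over the closed balls with rational center and radius.

(a) We check that Chuong's conditions are generic. The graph of $C$ is closed [4, Lemma 2.3], so each set $\{p\mid C(p)\cap Q\ne\emptyset\}$ is closed. As in Fort's argument, (i) holds outside the boundaries of these sets.

Next, any continuous quasiconvex function $\varphi$ can be approximated on $Q$ by strictly quasiconvex ones. Given $x_0\in Q$ and $\varepsilon>0$, enclose $Q\cap\{\varphi\le\varphi(x_0)-\varepsilon\}$ in a ball $\bar B(z,r)$ that omits $x_0$. Choose a continuous strictly increasing function $\theta<\varphi(x_0)$ with

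$$\theta(r)<\min_Q\varphi,\qquad\theta(\|x_0-z\|)>\varphi(x_0)-\varepsilon .$$

Then $\theta(\|\cdot-z\|)$ is strictly quasiconvex, below $\varphi+\varepsilon$ on $Q$, and above $\varphi-\varepsilon$ near $x_0$. By compactness, a finite maximum of such functions is the required approximation.

The component $f_m$ can be varied independently of the others. So the closed set of parameters for which $f_m$ is constant on some segment of length $1/k$ in $Q$ is nowhere dense. Outside all these sets (ii) holds, because for $\bar x\in\mathcal S(p)$ the map $f$ is constant on the convex set $\{x\in C(p)\mid f(x)\preceq_Kf(\bar x)\}$.

(b) Benoist, Borwein and Popovici [3] proved that $f$ is $K$-quasiconvex if and only if $\langle\xi,f\rangle$ is quasiconvex for every extreme direction $\xi$ of $K^*$. Under (b), this extends to every $\xi\in K^*$, by a standard dimension count (compare [2]).

Indeed, suppose $\langle\xi,u\rangle>0$ and $\langle\xi,v\rangle>0$, where $u=f(x)-f(x')$, $v=f(x)-f(x'')$ and $x\in[x',x'']$. The elements of $K^*$ that agree with $\xi$ on $u$ and $v$ form a closed convex set without lines. An extreme point of this set lies in a face of $K^*$ of dimension at most two. By (b) it is an extreme direction, a contradiction.

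Fix $e\in\operatorname{int}K$ and $\xi\in\operatorname{int}K^*$. It follows that $f^\varepsilon:=f+\varepsilon\langle\xi,f\rangle e$ belongs to $QC_K$ for $\varepsilon>0$. Also, if $x'$ dominates $x$ for $f$, then $f^\varepsilon(x)-f^\varepsilon(x')\in\operatorname{int}K$.

Let $E_Q:=\{p\mid\mathcal S(p)\cap Q=\emptyset\}$ and $p=(f,g)\in E_Q$. By compactness, there are finitely many points of $C(p)$ such that each point of a compact neighborhood of $C(p)\cap Q$ is dominated in this strict sense by one of them. For small $\eta>0$ and all parameters close to $(f^\varepsilon,g-\eta)$, these points remain feasible and the strict dominations persist. Since the graph of $C$ is closed, the feasible points of $Q$ also stay in that neighborhood. Hence $E_Q\subset\operatorname{cl}\operatorname{int}E_Q$.

If $\mathcal S$ is not lsc at $p$, then $p\in\operatorname{cl}E_Q\setminus E_Q$ for some $Q$. So $p$ lies in the boundary of the open set $\operatorname{int}E_Q$, which is nowhere dense. $\square$

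**Remark 3.5.** The cone in Theorem 3.1 is built for the purpose, and we have not tried to make $m$ small. The theorem does not cover $n\le2$, since Case 2 uses a third variable. We also leave open a classification of the cones for which lower semi-continuity is dense.
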